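# Meeting Demand Response Goals Online with Deadline-Constrained EVs: Tight Reserve Bounds and a Truthful Auction

Claude

*Autonomous unpublished manuscript*

**Abstract**—An Emergency Demand Response (EDR) goal must be met in every time slot. The Electric Vehicles (EVs) recruited to meet it arrive unannounced and have limited energy, limited discharging rates, and deadlines, so no online policy can match a clairvoyant one. We determine the size of this gap. We assume divisible discharging, no recharging, hard deadlines declared on arrival, no limit on simultaneous sessions, and nonzero goals in a known range $[1,\Lambda]$. Consider the least factor by which all EVs must be enlarged for an online policy to meet every goal sequence that is feasible offline. For every $\Lambda>1$, it lies between $\ln\Lambda/\ln(1+\ln\Lambda)$ and that number plus $3/2$. If rates are enlarged by $\rho>1$, the least energy factor lies between $c\ln\Lambda$ and $c\ln\Lambda+c+1$, where $c(e^{1/c}-1)=\rho$. The upper bounds come from a polynomial-time algorithm and are independent of the horizon and the number of EVs. We also give a truthful auction for known goals, unit prices at least 1, and marginal backup costs in $[1,\theta]$. With EVs enlarged by the factor for range $\Lambda\sqrt\theta$, it is $4\sqrt\theta$-competitive in social cost, which is optimal up to a constant.

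**Index Terms**—Demand response, V2G, deadlines, price of causality, resource augmentation, online auction.

## 1 Introduction

An edge computing system enrolled in EDR has to cut its grid consumption by a prescribed amount in each time slot. Workload migration provides only part of this cut. Wang, Jiao, Zhu, and Zhang [1] therefore proposed buying the rest from parked EVs through an online Vehicle-to-Grid (V2G) auction with discharging deadlines.

Their feasibility argument takes for granted that migration can absorb whatever the EVs leave uncovered. This leaves open the question that motivates using EVs at all. *If the EVs that turn up could have met the goals, how much can an operator guarantee without knowing who will turn up?*

Three difficulties arise. First, fixing each EV's schedule on arrival, as in [1], can lose a factor of $T-1$ over $T$ slots (Proposition 1), so discharging has to be decided in real time. Second, real-time decisions face a conflict. Deadlines favor draining the EVs that leave soon, while rate limits favor draining those that take long to empty. Third, the loss must be controlled in every slot, and not merely on average.

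Earlier work identifies this conflict but does not measure it. If all storage units are always present, an online policy is optimal [2], [3]. Angeli, Dong, and Strbac [4] showed that this fails for two units with different windows. General load balancing methods [5], [6] lose a factor logarithmic in the number of units. We know of no earlier guarantee that is independent of the fleet and the horizon, even for a constant goal.

We measure the gap by the *reserve*, the factor by which the online operator's EVs must be enlarged. Our model has divisible discharging, hard deadlines, no recharging, no session limit, and nonzero goals in a known range $[1,\Lambda]$. We prove the following.

- **The optimal reserve (Theorem 2).** It is $\ln\Lambda/\ln(1+\ln\Lambda)$, up to an additive $3/2$. For every fixed rate factor $\rho>1$, we also determine the optimal energy factor up to an additive term independent of $\Lambda$. The lower bounds hold for randomized algorithms that know all goals in advance.
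- **An algorithm for all instances (Theorem 1).** With the reserve of the upper bound, its unserved energy on every prefix of the horizon is at most the clairvoyant minimum.
- **An auction (Theorems 3–5).** Suppose that goals are known, unit prices are at least 1, and marginal migration costs lie in $[1,\theta]$. A truthful auction is $4\sqrt\theta$-competitive with the reserve for range $\Lambda\sqrt\theta$. For fixed $\Lambda$, both the ratio and the reserve have optimal order in $\theta$.

The algorithm solves a family of offline problems in which all past goals are lowered by a common amount $u$. It then discharges each EV according to its marginal contribution, averaged over $u$. The analysis rests on one observation: an EV of rate $s$ can help the current slot no more than lowering all goals by $s$ would.

## 2 System Model and Problem Formulation

### 2.1 System Modeling

**Goals:** Time consists of slots $[T]=\{1,\dots,T\}$, and slot $t$ has a goal $R_t\ge0$. An instance has *spread* $\Lambda$ if every goal lies in $\{0\}\cup[1,\Lambda]$. We write $x^+=\max\{x,0\}$.

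**EV Discharging:** EV $i\in[I]$ has a window $W_i=\{t_i,\dots,d_i\}$, energy $C_i>0$, and rate $s_i>0$, all revealed when it arrives in slot $t_i$. A *$(\rho,\kappa)$-schedule* draws $y_{it}$ from EV $i$ in slot $t$, subject to
$$0\le y_{it}\le\rho s_i,\qquad y_{it}=0\ \text{ for } t\notin W_i,\qquad \sum_t y_{it}\le\kappa C_i .$$
Its *shortfall* in slot $t$ is $(R_t-\sum_i y_{it})^+$. An instance is *feasible* if some $(1,1)$-schedule has no shortfall. An online algorithm *with reserve $(\rho,\kappa)$* builds a $(\rho,\kappa)$-schedule and fixes slot $t$ before seeing later arrivals.

**Auction:** In the auction, the goals are known in advance. EV $i$ asks a lump sum $b_i\ge C_i$, and its acceptance and payment are decided before the next bid is seen. Only accepted EVs may discharge.

**Cost of Edges:** A shortfall $x\in[0,R_t]$ costs $Q_t(x)$, which accounts for workload migration and any penalty for missing the goal. The function $Q_t$ is revealed in slot $t$. It is convex and piecewise linear, with $Q_t(0)=0$ and slopes in a known range $[1,\theta]$.

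This model differs from [1] in four ways. Schedules are chosen in real time, discharging is divisible, deadlines are hard, and there is no limit on simultaneous sessions. Corollary 2 restores that limit for the dispatch problem.

### 2.2 Problem Formulation and Algorithmic Challenges

**Reserve Minimization:** A pair $(\rho,\kappa)$ is *sufficient* for $\Lambda$ if some online algorithm with this reserve has no shortfall on any feasible instance of spread $\Lambda$, whatever $T$ and $I$ are. Define
$$\kappa^*(\rho,\Lambda)=\inf\{\kappa:(\rho,\kappa)\text{ is sufficient}\},\qquad K^*(\Lambda)=\inf\{K:(K,K)\text{ is sufficient}\}.$$
Dividing a $(K,K)$-schedule by $K$ gives a $(1,1)$-schedule. Hence $1/K^*(\Lambda)$ is the fraction of a feasible goal sequence that can be guaranteed online, in every slot, with the EVs as they are.

**Social Cost Minimization:** The social cost is the sum of the accepted bids and the shortfall costs. Let $OPT$ be its offline minimum over all sets of EVs and $(1,1)$-schedules. Each unit of a goal costs at least 1, so
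$$OPT\ge\sum_tR_t. \tag{1}$$
Rejecting every bid is therefore $\theta$-competitive. The aim is to do substantially better.

**Algorithmic Challenges:** Real-time scheduling cannot be avoided.

**Proposition 1.** *An algorithm that fixes each EV's schedule in its arrival slot needs $\kappa\ge T-1$ to avoid shortfall on all feasible instances of spread 1, whatever $\rho$ is.*

*Proof.* Let $R_1=0$ and $R_t=1$ for $t\ge2$. The first EV has window $[T]$ and unit energy and rate. Its schedule gives at most $\kappa/(T-1)$ to some slot $t^*\ge2$. In every other slot $t\ge2$, a unit EV with window $\{t\}$ arrives. The instance is feasible, and only the first EV can serve $t^*$. □

## 3 Online Algorithms Design

### 3.1 Overview

Algorithm 1 discharges a given stream of EVs and does not need future goals. Algorithm 2 selects and pays the EVs, assigns the cheap part of each goal to migration, and passes the remainder to Algorithm 1. Both use the following offline quantity.

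### 3.2 Reformulation by Cuts

For a set $S$ of slots, EV $i$ can deliver at most
$$f_i(S)=\min\{C_i,\ s_i|S\cap W_i|\}$$
during $S$. This function is nondecreasing and submodular, and one more slot raises it by at most $s_i$. For a set $A$ of EVs and $r\in\mathbb R^T$, put
$$G_{A,r}(S)=\sum_{\tau\in S}r_\tau-\sum_{i\in A}f_i(S),\qquad D_t(A,r)=\max_{S\subseteq[t]}G_{A,r}(S),$$
so that $D_0=0$. The function $G_{A,r}$ is supermodular. By the max-flow min-cut theorem, $D_t(A,r)$ is the least total shortfall in slots $1,\dots,t$ of a $(1,1)$-schedule of $A$ for the goals $r^+$. Compare [4, Theorem 2].

Number the EVs by nondecreasing deadline, breaking ties by order of arrival. Write $R-u$ for the vector with entries $R_\tau-u$. For $u\ge0$ and $0\le i\le I$, define
$$\varphi_{i,t}(u)=D_t([i],R-u)-D_{t-1}([i],R-u)\ \ge 0. \tag{2}$$
This is the offline shortfall added by slot $t$ when all goals are lowered by $u$ and only the first $i$ EVs are used. Put $z_t=\varphi_{I,t}(0)$. Then $z_1+\dots+z_t$ is the least shortfall that a clairvoyant operator can achieve in slots $1,\dots,t$.

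### 3.3 Online Algorithm for EV Discharging

Fix $\rho\ge1$. A *weight* is a nonincreasing integrable function $w:[0,\infty)\to[0,\infty)$. It *covers* $x\ge0$ if
$$\rho a+\int_a^\infty w(v)(x-v)^+\,dv\ \ge\ x\qquad\text{for all }a\ge0. \tag{3}$$

> **Algorithm 1: EV Discharging**
> **Input:** $\rho$ and a weight $w$.
> In each slot $t$, for each EV $i$ that has arrived:
> 1. Compute the credit $e_{it}=\int_0^\infty w(u)\,[\varphi_{i-1,t}(u)-\varphi_{i,t}(u)]\,du$.
> 2. Discharge $y_{it}=\min\{\rho s_i,\ e_{it}\}$.

Any excess over $R_t$ may be left in the batteries.

For $\rho>1$, let $\beta>1$ be the unique solution of $\rho=(\beta-1)/\ln\beta$, and put $c=c(\rho)=1/\ln\beta$. Equivalently, $c(e^{1/c}-1)=\rho$. Our main weight is
$$w(v)=\frac{c}{\max\{v,1/\beta\}}\ \text{ for }v\le\Lambda,\qquad w(v)=0\ \text{ for }v>\Lambda. \tag{4}$$
Lemma 3 shows that it covers $[1,\Lambda]$. The rescaled weight $w(v/x)/x$ has the same integral and covers $[x,x\Lambda]$.

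### 3.4 Online Auction Mechanism

> **Algorithm 2: Online Auction**
> Start with $A=\emptyset$.
> 1. When bid $i$ arrives, compute $p_i=\sqrt\theta\,[D_T(A,R)-D_T(A\cup\{i\},R)]$. If $b_i\le p_i$, add $i$ to $A$ and pay $p_i$. Otherwise reject it.
> 2. In slot $t$, let $\mu_t\in[0,R_t]$ be the largest number such that $Q_t$ has slope at most $\sqrt\theta$ on $[0,\mu_t]$. Put $N_t=R_t-\mu_t$.
> 3. Discharge the accepted EVs by Algorithm 1 with the goals $N_t$, using a weight that covers $[\theta^{-1/2},\Lambda]$. The edges absorb the rest of $R_t$.

If every $Q_t$ is linear, then $N_t\in\{0,R_t\}$. In that case step 3 only needs a weight that covers $[1,\Lambda]$.

## 4 Theoretical Analysis

### 4.1 Correctness and Polynomial-Time Complexity

We start with a standard lattice inequality in the style of Topkis [7].

**Lemma 1.** *Let $G,G',f$ be real functions on the subsets of a finite set. Suppose that $G$ is supermodular and that $G-G'$ and $f$ are nondecreasing. Then*
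$$\max G-\max(G-f)\ \ge\ \max G'-\max(G'-f).$$
*In particular, for any element $t$,*
$$\max G-\max_{S\not\ni t}G(S)\ \ge\ \max G'-\max_{S\not\ni t}G'(S). \tag{5}$$

*Proof.* Let $X$ maximize $G'$ and let $Y$ maximize $G-f$. Then
$$G(X\cup Y)-G(Y)\ge G(X)-G(X\cap Y)\ge G'(X)-G'(X\cap Y).$$
Since $f(X\cap Y)\le f(Y)$, this gives
$$G(X\cup Y)+(G'-f)(X\cap Y)\ge G'(X)+(G-f)(Y),$$
which proves the first claim. For (5), let $f$ be a large multiple of the indicator of $t\in S$. □

**Lemma 2.** *For all $t$, $i\ge1$, and $u\ge0$:*

*(a) $\varphi_{i-1,t}(u+s_i)\le\varphi_{i,t}(u)\le\varphi_{i-1,t}(u)$.*

*(b) $\varphi_{0,t}(u)=(R_t-u)^+$, and $\varphi_{i,t}=\varphi_{i-1,t}$ whenever $t\notin W_i$.*

*(c) $\varphi_{I,t}(u)\le(z_t-u)^+$.*

*Proof.* We work on subsets of $[t]$.

(a) Both differences
$$G_{[i],R-u}(S)-G_{[i-1],R-u-s_i}(S)=s_i|S|-f_i(S),\qquad G_{[i-1],R-u}(S)-G_{[i],R-u}(S)=f_i(S)$$
are nondecreasing in $S$. Apply (5) to each.

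(b) The formula for $\varphi_{0,t}$ is immediate. If $t<t_i$, then $f_i$ vanishes on subsets of $[t]$. If $t>d_i$, then by the deadline order all EVs in $[i]$ have left, and both functions equal $(R_t-u)^+$.

(c) Take $G'=G_{[I],R-u}$ and $G(S)=G_{[I],R}(S)-u\,\mathbf 1[t\in S]$. Their difference $u|S\setminus\{t\}|$ is nondecreasing. The maximum of $G$ over sets avoiding $t$ is $D_{t-1}([I],R)$. Over sets containing $t$ it is at most $D_t([I],R)-u$. So the left side of (5) is at most $(z_t-u)^+$. □

**Theorem 1.** *Let $\rho\ge1$, let $w$ be a weight, and put $\kappa=\int_0^\infty w$. On every instance, Algorithm 1 is an online algorithm with reserve $(\rho,\kappa)$. In each slot $t$ whose goal is covered by $w$, its shortfall is at most $z_t$.*

*Proof.* **Online operation and reserve.** EVs that arrive after slot $t$ do not affect (2), so the credits can be computed in slot $t$. By Lemma 2, they are nonnegative and vanish outside the window. The rate limit holds by construction. Summing (2) over time and using $f_i\le C_i$ gives
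$$\sum_te_{it}=\int_0^\infty w(u)\,[D_T([i-1],R-u)-D_T([i],R-u)]\,du\le\kappa C_i .$$

**Shortfall.** Fix a covered slot and drop the index $t$. Let $Y=\{i:e_i>\rho s_i\}$ be the set of EVs held back by their rate. Put
$$a=\sum_{i\in Y}s_i,\qquad\sigma_i=\sum_{k\in Y,\ k>i}s_k,\qquad\Phi_i=\int_0^\infty w(u+a)\,\varphi_i(u+\sigma_i)\,du .$$

If $i\in Y$, then $\sigma_{i-1}=\sigma_i+s_i$, and the first inequality of Lemma 2(a) gives $\Phi_{i-1}\le\Phi_i$.

If $i\notin Y$, then $\sigma_{i-1}=\sigma_i\le a$. Since $w$ is nonincreasing and $\varphi_{i-1}\ge\varphi_i$,
$$\Phi_{i-1}-\Phi_i\le\int_0^\infty w(u+\sigma_i)\,(\varphi_{i-1}-\varphi_i)(u+\sigma_i)\,du\le e_i=y_i .$$

The EVs in $Y$ deliver $\rho a$ in total. Summing over $i$ therefore yields
$$\sum_iy_i\ge\rho a+\Phi_0-\Phi_I. \tag{6}$$

If $\rho a\ge R-z$, the EVs in $Y$ already deliver enough. Otherwise $R-a\ge R-\rho a>z\ge0$. Since $\sigma_0=a$, Lemma 2(b) and (3) give
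$$\Phi_0=\int_0^\infty w(u+a)(R-a-u)^+du\ge R-\rho a .$$
Since $\sigma_I=0$ and $(z-u)^+\le\frac{z}{R-a}(R-a-u)^+$, Lemma 2(c) gives $\Phi_I\le\frac z{R-a}\Phi_0$. Substituting in (6),
$$\sum_iy_i\ge\rho a+\Big(1-\frac z{R-a}\Big)(R-\rho a)\ge R-z.\qquad\square$$

**Complexity.** The function $u\mapsto D_t([i],R-u)$ is convex and piecewise linear with slopes in $\{0,-1,\dots,-t\}$. Its at most $t+1$ pieces can be found with $O(t)$ minimum cut computations by the method of Eisner and Severance [8]. Both algorithms thus need $O(IT^2)$ minimum cuts in total. For our weights, the credits have closed forms. Logarithms can be avoided by rounding $w$ up to a rational step function, which preserves (3) and increases $\kappa$ by an arbitrarily small amount.

### 4.2 Optimal Reserve

We first evaluate the weight (4), then construct hard instances, and finally combine the two.

**Lemma 3.** *The weight (4) has integral $c\ln\Lambda+c+1$ and covers every $x\in[1,\Lambda]$.*

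*Proof.* The integral is $c+c\ln(\beta\Lambda)$, and $c\ln\beta=1$. For any weight, the left side of (3) is convex in $a$, because its derivative $\rho-w(a)(x-a)^+$ is nondecreasing. For (4), this derivative vanishes at $a=x/\beta$, since $\rho=c(\beta-1)$. The minimum value is
$$\frac{\rho x}{\beta}+cx\Big(\ln\beta-1+\frac1\beta\Big)=x.\qquad\square$$

**Definition 1.** A *ladder* consists of goals $r_1,\dots,r_n\in[1,\Lambda]$, multiplicities $m_1,\dots,m_n>0$, levels $0=a_0\le a_1\le\dots\le a_n$, and an energy $E>0$ such that
$$\sum_{k\le j}m_k(r_k-a_j)^+\le E\qquad\text{for all }j\in[n]. \tag{7}$$
Its *load* is $\sum_jm_j(r_j-\rho a_j)$.

Condition (7) says that one battery of energy $E$ can shave the first $j$ steps down to level $a_j$. The load is the quantity that appears in lower bounds for single-battery peak shaving [9], [10]. An operator with a fleet could try to spare that battery by drawing on other EVs. The next lemma shows that repetition defeats this.

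**Lemma 4.** *Suppose that a ladder has integer multiplicities and load greater than $\kappa E+2n\eta$, where $\eta>0$. Put*
$$V=\sum_jm_jr_j,\qquad M=2+\lceil\kappa V/\eta\rceil,\qquad T=M^{n-1}\sum_jm_j .$$
*Every online algorithm with reserve $(\rho,\kappa)$, even if it is randomized and knows all goals, has expected total shortfall at least $\eta$ on some feasible instance with $T$ slots and spread $\Lambda$. The EVs of that instance have total energy at most $M^{n-1}(2V+E)$.*

*Proof.* The expected schedule of a randomized algorithm is itself an online $(\rho,\kappa)$-schedule, and shortfall is convex. So we may assume that the algorithm is deterministic.

**Instance.** There are $M^{n-1}$ rounds of $n$ blocks each. Block $j$ has $m_j$ slots with goal $r_j$. Put
$$v_j=\sum_km_k\big(\min\{r_k,a_j\}-\min\{r_k,a_{j-1}\}\big),$$
so that $\sum_jv_j\le V$. *Base EV* $j$ is present throughout, with rate $a_j-a_{j-1}$ and energy $M^{n-j}v_j$. It is omitted if $v_j=0$. At the start of each round, a *round EV* with energy $E$ and rate $\Lambda$ arrives and stays for that round. To *fill* a slot means to send an EV for that slot alone, with rate and energy equal to the goal.

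The *depth* of a round is the first $j$ such that the round EV delivers less than $m_j(r_j-\rho a_j)-2\eta$ in block $j$. Such a $j$ exists, since otherwise this EV would deliver more than $\kappa E$. After that block, the adversary fills the rest of the round.

In that block, base EVs $1,\dots,j$ deliver at most $\rho a_jm_j$. So the block's shortfall and the delivery of base EVs $j+1,\dots,n$ add up to more than $2\eta$. If this shortfall is at least $\eta$, the round *fails*. The adversary then fills all later slots and sends nothing else.

**Some round fails.** A round of depth $j$ that does not fail takes more than $\eta$ from base EVs $j+1,\dots,n$. This is impossible for $j=n$. For $j<n$, these EVs hold at most $M^{n-j-1}V$, so it happens at most $(M-2)M^{n-j-1}$ times. Summing the geometric series, at most $M^{n-j}-1$ rounds of depth at least $j$ do not fail. Taking $j=1$ shows that some round fails. Including that round, at most $M^{n-j}$ rounds have depth at least $j$.

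**The instance is feasible.** Filled slots are served by their own EVs. Consider a slot of block $k\le j$ in a round of depth $j$. Let each base EV $l\le j$ deliver $\min\{r_k,a_l\}-\min\{r_k,a_{l-1}\}$, and let the round EV deliver $(r_k-a_j)^+$. This meets the goal within all rates. The round EV has enough energy by (7). Base EV $l$ is used in at most $M^{n-l}$ rounds and spends at most $v_l$ in each.

Finally, the base EVs and the filling EVs each hold at most $M^{n-1}V$ in total, and the round EVs hold at most $M^{n-1}E$. □

Lemma 4 applies to any ladder whose load exceeds $\kappa E$. Lower the multiplicities slightly to rationals, multiply them and $E$ by a common denominator, and take $\eta$ small.

Let $g(L)=L/\ln(1+L)$, with $g(0)=1$, and put $\bar K(\Lambda)=g(\ln\Lambda)+3/2$.

**Theorem 2.** *For all $\Lambda\ge1$ and $\rho>1$:*

*(a) $c(\rho)\ln\Lambda\ \le\ \kappa^*(\rho,\Lambda)\ \le\ c(\rho)\ln\Lambda+c(\rho)+1$.*

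*(b) $g(\ln\Lambda)\ \le\ K^*(\Lambda)\ \le\ g(\ln\Lambda)+3/2$.*

*(c) $K^*(\Lambda)\ge e/(e-1)$. If $\Lambda\le2$, then $K^*(\Lambda)\le\big(2-\frac{\Lambda+1}{\sqrt{2\Lambda}}\big)^{-1}$.*

*Algorithm 1 attains all three upper bounds.*

*Proof.* (a) On a feasible instance every $z_t$ is zero, so Theorem 1 and Lemma 3 give the upper bound.

For the lower bound, assume $\Lambda>1$ and put $x_j=\Lambda^{j/n}$. For $j\in[n]$ take
$$r_j=x_{j-1},\qquad a_j=\frac{x_j}\beta,\qquad m_j=\int_{x_{j-1}}^{x_j}\frac{dx}{x^2},\qquad E=\ln\beta-1+\frac1\beta .$$
The left side of (7) is at most $\int_{a_j}^{\beta a_j}(x-a_j)x^{-2}dx=E$, so this is a ladder. As $n\to\infty$, its load tends to $(1-\rho/\beta)\ln\Lambda=cE\ln\Lambda$. Lemma 4 therefore rules out every $\kappa<c\ln\Lambda$.

(c) Put $\xi=\rho/(\rho-1)$, $x_0=0$, and $x_j=\xi^{(j-1)/(n-1)}$ for $j\in[n]$. Take $r_j=1$, $m_j=x_j-x_{j-1}$, $a_j=1-1/x_j$, and $E=1$. Then (7) holds with equality, and the load tends to
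$$1+\int_1^\xi\Big(1-\rho+\frac\rho x\Big)dx=\rho\ln\xi .$$
So a sufficient pair $(K,K)$ with $K>1$ satisfies $\ln\frac K{K-1}\le1$, that is, $K\ge e/(e-1)$. Enlarging a sufficient pair keeps it sufficient, so $K\le1$ is excluded too.

For $\Lambda\le2$, put $\ell=\sqrt{\Lambda/2}$ and $\rho=K$. Let $w=K/\ell$ on $[0,\ell]$ and $w=0$ beyond, so that $\kappa=K$. Every $x\in[1,\Lambda]$ lies in $[\ell,2\ell]$. The left side of (3) is then minimized at $a=x-\ell$, where it equals
$$Kx\Big(2-\frac\ell x-\frac x{2\ell}\Big).$$
The bracket is concave in $x$ and equals $2-(\Lambda+1)/\sqrt{2\Lambda}$ at both $x=1$ and $x=\Lambda$. Theorem 1 gives the claim.

(b) Write $L=\ln\Lambda$ and let $(K,K)$ be sufficient. By (c), $K>1$, which settles the lower bound for $L=0$. For $L>0$, part (a) gives $c(K)\le K/L$. The function $x\mapsto x\ln(1+K/x)$ is increasing and equals 1 at $x=c(K)$. Hence $1\le(K/L)\ln(1+L)$, that is, $K\ge g(L)$.

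For the upper bound, choose $\beta>1$ with $\beta-\ln\beta=L+2$. The two factors for the weight (4) then coincide:
$$\rho=\frac{\beta-1}{\ln\beta}=1+\frac{L+1}{\ln\beta}=\kappa. \tag{8}$$
Since $\beta\ge L+2$, this value is at most $1+g(L+1)$. Finally, $g(L)=\int_0^1(1+L)^x\,dx$, so $g'\le1/2$ and $g(L+1)\le g(L)+1/2$. □

Since $c(\rho)\to\infty$ as $\rho\to1$, no finite energy reserve is sufficient for $\Lambda>1$ without some rate reserve. We next remove two assumptions, one at a time.

**Corollary 1.** *For arbitrary nonnegative goals over a known horizon of $T$ slots, the least reserve $(K,K)$ that avoids shortfall on all feasible instances has $K=\Theta(\log T/\log\log T)$.*

*Proof.* **Lower bound.** For an integer $K\ge2$, put $\lambda=4K$ and $n=2K+1$, and take
$$r_j=\lambda^{j-1},\qquad m_j=\lambda^{n-j},\qquad a_j=r_j/\lambda,\qquad E=\lambda^{n-1},\qquad\eta=E/8. \tag{9}$$
Only the term $k=j$ contributes to (7), and it is at most $E$. With $\rho=K$, the load is $3nE/4>KE+2n\eta$. Lemma 4 applies with $M=2+8Kn$ and a horizon of at most $2(\lambda M)^{2K}=K^{O(K)}$. Longer horizons are padded with zero goals.

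**Upper bound.** Replace $s_i$ by $\min\{s_i,C_i\}$, and then $C_i$ by $\min\{C_i,Ts_i\}$. This preserves feasibility. Round $C_i/s_i$ up to an integer, which at most doubles $C_i$. EVs with the same window and the same integer arrive together. Merge them by adding their rates and energies, and split any schedule among them in proportion to their rates. At most $T^3$ EVs remain.

If a present EV has $s_i\ge TR_t$, let it serve slot $t$ alone. This costs each EV at most $s_i\le C_i$ in total. Put $\Gamma=2T^4$, and assign every other slot with $\Gamma^k\le R_t<\Gamma^{k+1}$ to class $k\in\mathbb Z$. Let
$$A_k=\{i:\ \Gamma^k/(2T^3)\le s_i<T\Gamma^{k+1}\}.$$
In a slot of class $k$, the present EVs outside $A_k$ have total rate at most $R_t/2$. So $A_k$ can meet the goals $R_t/2$ on class $k$ offline. Run Algorithm 1 on each such instance, which has spread $\Gamma$ after rescaling, and double its output. Each EV lies in two of the sets $A_k$, so $K=8\bar K(\Gamma)+2$ suffices. □

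A facility with $H$ simultaneous sessions, shared over time within each slot, imposes $\sum_iy_{it}/(\rho s_i)\le H$ on a $(\rho,\kappa)$-schedule.

**Corollary 2.** *If both the offline and the online schedule must obey this limit, a reserve $(K,K)$ with $K=O(\log\Lambda/\log\log\Lambda)$ as $\Lambda\to\infty$ is still sufficient, uniformly in $H$.*

*Proof.* Put $\lambda=e+\sqrt{\ln\Lambda}$. Class $k$ consists of the slots with $\lambda^k\le R_t<\lambda^{k+1}$. In such a slot, EVs with $s_i<\lambda^k/(2H)$ deliver at most $R_t/2$ offline. So the other EVs can meet the goals $R_t/2$ on class $k$.

Run Algorithm 1 on them, using the rescaled weight (4) with both $\beta$ and the spread equal to $\lambda$. Its reserve is at most $(\lambda,3)$. Double the output and trim it to exactly $R_t$. Over all classes, this is a $(2\lambda,\ 6+6\log_\lambda\Lambda)$-schedule. For any $\rho\ge2\lambda$, it satisfies $\sum_iy_{it}/(\rho s_i)\le HR_t/\lambda^{k+1}\le H$. □

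### 4.3 Truthfulness and Individual Rationality

**Definition 2.** EV $i$ has a private lump-sum cost $\hat b_i$. Its *utility* is $p_i-\hat b_i$ if it is accepted, and 0 otherwise. It may misreport its cost, delay its arrival, or understate its energy, rate, or deadline. A mechanism is *truthful* if no such deviation increases utility, and *individually rational* if truthful utility is nonnegative.

**Theorem 3.** *Algorithm 2 is truthful and individually rational.*

*Proof.* The offer $p_i$ does not depend on $b_i$, so a truthful EV obtains $(p_i-\hat b_i)^+\ge0$. It remains to show that no deviation raises the offer.

A delay leaves earlier decisions unchanged, so it replaces $A$ by some $A'\supseteq A$. Lemma 1 with $G=G_{A,R}$, $G'=G_{A',R}$, and $f=f_i$ shows that this cannot raise the offer. A smaller window, energy, or rate lowers $f_i$ pointwise. This can only increase $D_T(A'\cup\{i\},R)$, and so it cannot raise the offer either. □

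### 4.4 Competitive Ratio

**Theorem 4.** *For goals of spread $\Lambda$, Algorithm 2 has social cost at most $4\sqrt\theta\cdot OPT$ using reserve $(K,K)$ with $K=\bar K(\Lambda\sqrt\theta)$. If every $Q_t$ is linear, the same holds with $K=\bar K(\Lambda)$, or with reserve $(\rho,\ c(\rho)\ln\Lambda+c(\rho)+1)$ for any $\rho>1$.*

*Proof.* We bound the payments plus the shortfall costs, which is at least the social cost. Let $A$ be the final accepted set. The payments telescope to at most $\sqrt\theta\,D_T(\emptyset,R)=\sqrt\theta\sum_tR_t$.

Define $z_t$ for the EVs $A$ and the goals $N$. If $N_t$ is covered, which includes $N_t=0$, Theorem 1 bounds the cost of slot $t$ by $\sqrt\theta\mu_t+\theta z_t$. Otherwise $0<N_t<\theta^{-1/2}$ and $R_t\ge1$, so the cost is at most $\sqrt\theta\mu_t+\theta N_t\le2\sqrt\theta R_t$. By (1), the total is at most
$$3\sqrt\theta\cdot OPT+\theta D_T(A,N). \tag{10}$$

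Let $O$ be the set accepted by an optimal solution. Add the EVs of $O\setminus A$ to $A$ one at a time. Suppose that $i$ is added to the current set $B$, and let $A_i\subseteq B$ be the set accepted before $i$ arrived. Since $N\le R$, Lemma 1 applies with $G=G_{A_i,R}$, $G'=G_{B,N}$, and $f=f_i$. As $i$ was rejected,
$$D_T(B,N)-D_T(B\cup\{i\},N)\le p_i/\sqrt\theta<b_i/\sqrt\theta .$$
Summing, and using $D_T(A\cup O,N)\le D_T(O,N)$, gives
$$\sqrt\theta\,D_T(A,N)\le\sqrt\theta\,D_T(O,N)+\sum_{i\in O}b_i .$$
The right side is at most $OPT$, because $Q_t(x)\ge\sqrt\theta(x-\mu_t)^+$. So the last term of (10) is at most $\sqrt\theta\cdot OPT$. The stated reserves follow from Lemma 3 and (8). □

**Theorem 5.** *The following hold for all online mechanisms, including randomized and untruthful ones.*

*(a) With any reserve, the competitive ratio is at least $\sqrt\theta/2$.*

*(b) Fix $\Lambda$, $\rho>1$, and $\kappa<c(\rho)\ln\Lambda$. With reserve $(\rho,\kappa)$, the ratio is $\Omega(\theta)$, even for linear $Q_t$.*

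*(c) With reserve $(K,K)$ for an integer $K\ge2$, the ratio for convex $Q_t$ is at least $\theta/K^{O(K)}$, even for a constant goal.*

*Proof.* (a) Take one slot with goal 1 and $Q_1(x)=\theta x$. A unit EV bids $\sqrt\theta$ and is accepted with probability $q$. If a second unit EV then bids 1, the ratio is at least $q\sqrt\theta$. If none follows, it is at least $(1-q)\sqrt\theta$.

(b) Apply Lemma 4 to the ladder from the proof of Theorem 2(a), with $b_i=C_i$ and $Q_t(x)=\theta x$. A rejected EV simply delivers nothing. The expected cost is at least $\theta\eta$, while $OPT\le M^{n-1}(2V+E)$. The ladder does not depend on $\theta$.

(c) Apply Lemma 4 to the ladder (9), with $b_i=C_i$. In a slot whose goal there is $r$, announce the goal $E$ instead, and give $Q_t$ slope 1 up to $E-r$ and slope $\theta$ beyond. The expected cost is at least $\theta\eta=\theta E/8$. Accepting all bids gives $OPT\le TE+M^{n-1}(2V+E)\le4TE$. The ratio is therefore at least $\theta/(32T)$, with $T=K^{O(K)}$. Dividing all energies and costs by $E$ makes the goal 1. □

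For linear costs, the best ratio thus falls from $\Theta(\theta)$ to $\Theta(\sqrt\theta)$ as $\kappa$ crosses the interval of Theorem 2(a). For convex costs and fixed $\Lambda$, a reserve of order $\log\theta/\log\log\theta$ gives ratio $O(\sqrt\theta)$. That order is already necessary for ratio $O(\theta^{1-\varepsilon})$ with any fixed $\varepsilon>0$.

## 5 Numerical Evaluation

We report no experiments. Table 1 evaluates Theorem 2 and (8), rounding outward.

TABLE 1: Proved bounds on $K^*(\Lambda)$

| $\Lambda$ | 1 | 1.6 | 2 | 10 | 100 | 1000 |
|---|---|---|---|---|---|---|
| Lower bound | 1.58 | 1.58 | 1.58 | 1.92 | 2.67 | 3.34 |
| Upper bound | 1.71 | 1.83 | 2.00 | 2.83 | 3.59 | 4.26 |

The goals used in [1] range from 150 to 240 kWh over 168 slots, so $\Lambda=1.6$. Whenever the EVs could meet such goals offline in our model, Algorithm 1 scaled down by its reserve delivers at least 54% of every goal with no enlargement. By Proposition 1, scheduling on arrival cannot guarantee more than $1/167$.

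## 6 Related Work

Storage dispatch is the closest area. Evans *et al.* [2] and Zachary *et al.* [3] give optimal online discharging policies for units that are always available. Angeli *et al.* [4] solve the offline problem with availability windows and show that no online policy is optimal. Theorem 2 quantifies their impossibility result. Li *et al.* [11] introduce the price of causality for resource procurement, bound it by linear programs, and compute it in special cases. Lowering a demand profile by a common level is also the basis of the capacity curves of Evans *et al.* [12], which describe fleets without windows.

Deadline scheduling concerns the opposite problem of completing every job under a capacity limit. Dertouzos and Mok [13] show that no online multiprocessor algorithm is optimal. Phillips *et al.* [14] and Anand *et al.* [15] bound the extra speed needed. Chen *et al.* [16] carry this approach to EV charging, with an augmentation bound linear in the spread of the power limit. In our problem, energy may go unused but every slot must be covered. For one battery, Bar-Noy *et al.* [9] and Mo *et al.* [10] analyze online peak shaving by comparison with the offline peak of each prefix. Our ladders adopt that idea, and Lemma 4 turns them into hard fleets.

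On the auction side, the setting comes from Wang *et al.* [1], whose competitive bound depends on the horizon and on several instance parameters. The threshold $\sqrt\theta$ is the classical reservation price for online search [17]. Posted prices based on marginal values are used for submodular procurement by Deng *et al.* [18]. The new ingredient in Theorem 4 is Theorem 1, which converts the offline value of the accepted EVs into real-time deliveries.

## 7 Conclusion and Future Work

For divisible discharging with hard deadlines, we determined within an additive $3/2$ the reserve that replaces foresight in V2G demand response. It is governed by the spread of the goals and stays bounded however large the fleet or the horizon. The same algorithm yields a truthful auction whose competitive ratio has optimal order. The exact reserve for a constant goal, which lies between $e/(e-1)$ and $1+1/\sqrt2$, remains open. So do the extensions to indivisible on/off discharging and to priced deadline violations.

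## References

[1] F. Wang, L. Jiao, K. Zhu, and L. Zhang, "Online edge computing demand response via deadline-aware V2G discharging auctions," *IEEE Transactions on Mobile Computing*.

[2] M. P. Evans, S. H. Tindemans, and D. Angeli, "Minimising unserved energy using heterogeneous storage units," arXiv:1807.09044.

[3] S. Zachary, S. H. Tindemans, M. P. Evans, J. R. Cruise, and D. Angeli, "Scheduling of energy storage," *Philosophical Transactions of the Royal Society A*, vol. 379, 2021.

[4] D. Angeli, Z. Dong, and G. Strbac, "On optimal coordinated dispatch for heterogeneous storage fleets with partial availability," *IEEE Transactions on Control of Network Systems*, vol. 10, no. 3, 2023; arXiv:2203.08659.

[5] Y. Azar, J. Naor, and R. Rom, "The competitiveness of on-line assignments," *Journal of Algorithms*, vol. 18, 1995.

[6] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts, "On-line routing of virtual circuits with applications to load balancing and machine scheduling," *Journal of the ACM*, vol. 44, 1997.

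[7] D. M. Topkis, "Minimizing a submodular function on a lattice," *Operations Research*, vol. 26, 1978.

[8] M. J. Eisner and D. G. Severance, "Mathematical techniques for efficient record segmentation in large shared databases," *Journal of the ACM*, vol. 23, 1976.

[9] A. Bar-Noy, M. P. Johnson, and O. Liu, "Peak shaving through resource buffering," in *WAOA*, 2008.

[10] Y. Mo, Q. Lin, M. Chen, and S.-Z. J. Qin, "Optimal online peak minimization using energy storage," arXiv:2103.00005.

[11] S. Li, A. Shetty, K. Poolla, and P. Varaiya, "Optimal resource procurement and the price of causality," arXiv:1906.02907.

[12] M. P. Evans, S. H. Tindemans, and D. Angeli, "A graphical measure of aggregate flexibility for energy-constrained distributed resources," *IEEE Transactions on Smart Grid*, vol. 11, 2020.

[13] M. L. Dertouzos and A. K. Mok, "Multiprocessor on-line scheduling of hard-real-time tasks," *IEEE Transactions on Software Engineering*, vol. 15, 1989.

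[14] C. A. Phillips, C. Stein, E. Torng, and J. Wein, "Optimal time-critical scheduling via resource augmentation," *Algorithmica*, vol. 32, 2002.

[15] S. Anand, N. Garg, and N. Megow, "Meeting deadlines: How much speed suffices?" in *ICALP*, 2011.

[16] N. Chen, C. Kurniawan, Y. Nakahira, L. Chen, and S. H. Low, "Smoothed least-laxity-first algorithm for EV charging," arXiv:2102.08610.

[17] R. El-Yaniv, A. Fiat, R. M. Karp, and G. Turpin, "Optimal search and one-way trading online algorithms," *Algorithmica*, vol. 30, 2001.

[18] Y. Deng, A. Karbasi, V. Mirrokni, R. Paes Leme, G. Velegkas, and S. Zuo, "Procurement auctions via approximately optimal submodular optimization," in *ICML*, 2025.
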